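# Matching the Best of N Log-concave Priors with Polylogarithmically Many Queries: Hard-label Attacks on Convex Regions

Claude

*Autonomous unpublished manuscript*

## Abstract

Prior-guided hard-label attacks combine a few transferred directions instead of trying them one at a time. Existing theory measures the benefit through the quality of a gradient estimate. We measure it by the final distortion, assuming that the adversarial region is convex and that the priors are independent draws from an unknown log-concave distribution.

For Gaussian priors, $\tilde O(\log^2N)$ labels match the best of $N$ priors in every dimension. For general log-concave priors, $\tilde O(\log^4N)$ labels suffice, with an additional polylogarithmic factor in the dimension. These bounds require an interior adversarial starting point and allow an additive error. They depend polylogarithmically on that error and on the margin of the starting point.

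The same phenomenon holds for convex minimization by comparisons. For every convex function and every Gaussian prior, $O(\log^2N\log\log N)$ comparisons match the best of $N$ samples, with no dependence on any other parameter. The exponent 2 is optimal. The exponent 4 is optimal for algorithms that see the prior only through polylogarithmically many samples. Finally, for convex regions and $\ell_2$ distortion, $\tilde O((s+q)^2)$ labels match every $q$-query score-based attack that uses $s$ fixed priors and is otherwise rotation-invariant.

## 1 Introduction

A hard-label attack sees only the predicted class and looks for a small perturbation that produces the prediction the attacker wants. Ray search (Cheng et al., 2019; 2020) minimizes $g(\theta)$, the distance to the adversarial region along the direction $\theta$. Ma et al. (2025) guide this search with priors from surrogate models. They approximate the projection of $\nabla g$ onto the span of the priors and some random vectors, and they analyze its expected cosine similarity to $\nabla g$.

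That analysis concerns one step at a point where $g$ is differentiable. It does not determine the distortion an attack reaches, and $g$ is nonsmooth already for targeted attacks on multi-class linear classifiers.

Their formulas do suggest a statement about the whole attack. On a flat boundary in dimension $d$, they show that $q$ sign queries give a cosine of about $\sqrt{2q/(\pi d)}$. The best of $N$ random rays has a cosine of about $\sqrt{2\log N/d}$. So $q$ queries that are *combined* are worth about $e^{q/\pi}$ rays that are *tried separately*. We ask whether this exponential gain survives when the boundary is not flat and the rays come from an unknown prior:

> If one draw from a prior succeeds with probability $e^{-L}$, can an attack succeed with $\mathrm{poly}(L)$ queries, however large the input is?

For convex regions and log-concave priors the answer is yes, up to logarithmic factors, and we determine the exponents. Our contributions are the following.

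1. **Exponential boosting of priors.** A Gaussian prior needs $O(L)$ samples and $\tilde O(L^2)$ labels. A general log-concave prior needs $\tilde O(L^2)$ samples and $\tilde O(L^4)$ labels. The attack is given an interior starting point. The distortion may be any norm, and the boundary need not be smooth.
2. **A parameter-free theorem for convex optimization.** With $O(L^2\log L)$ comparisons, one reaches the $e^{-L}$-quantile of any convex function under any Gaussian distribution. No dimension, Lipschitz constant, radius or accuracy enters this bound.
3. **Matching score-based attacks on each classifier.** On convex regions under $\ell_2$, one hard-label attack matches all score-based attacks that are rotation-invariant apart from fixed priors, at a nearly quadratic cost.
4. **Optimality.** All these query exponents are optimal. The exponent 4 refers to attacks that know the prior only through $\mathrm{poly}(L)$ samples.

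## 2 Related Work

**Prior-guided attacks.** Subspace projection estimators were developed for score-based optimization by Meier et al. (2019) and Cheng et al. (2021). Ma et al. (2025) brought them to hard labels, and Xu et al. (2025) added momentum. These analyses work through gradient estimates. Fawzi et al. (2016) studied the smallest perturbation inside a random subspace under curvature assumptions.

**Convex optimization from weak oracles.** Nearly $d^2$ function values or membership queries suffice for convex optimization (Protasov, 1996; Lee et al., 2018). Nearly matching lower bounds were proved by Kerger (2026) and Vempala (2026). Comparison oracles are studied under regularity or smoothness assumptions by Scheinberg and Xiong (2026) and Richtárik and Mahran (2026). Our bounds replace the dimension by the logarithm of the inverse prior mass. Pure adaptive search (Patel et al., 1989) reaches the $e^{-L}$-quantile in about $L$ steps, but it assumes exact samples from successive sublevel sets.

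**Random subspaces.** Gordon (1988) and Amelunxen et al. (2014) determine when a uniformly random subspace meets a convex cone. This geometry is applied to optimization by Larsen et al. (2022), Cartis et al. (2023) and A. Cheng et al. (2026). For centered Gaussian priors, the fact that the span of $O(L)$ samples meets a convex cone of mass $e^{-L}$ follows from these results and concentration. We need two further facts: the section has large volume, and the samples may come from any log-concave distribution.

**Techniques we borrow.** We use the small-ball method (Mendelson, 2015) and the symmetrization argument of Milman and Pajor (2000). Our cutting step combines Protasov's use of a worst vertex with the random finite differences of Lee et al. Our lower bound averages the rows of a maximum of linear functions, as Kerger's does.

## 3 The Proposed Approach

### 3.1 The Goal of Boosting a Prior

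We write $|\cdot|$ for the Euclidean norm and $B^n$ for its unit ball in $\mathbb R^n$. The letters $c,C$ denote positive universal constants. All maps are measurable. We count queries and allow exact real arithmetic.

Place the benign image at the origin. Let $A\subset\mathbb R^d$ be the adversarial region and let $\|\cdot\|$ be any norm. A label reveals whether a point lies in $A$. The ray objective is
$$g(\theta)=\inf\{\lambda>0:\lambda\theta/\|\theta\|\in A\},\qquad g(0)=+\infty .$$
Our hard-label results use the following assumption.

**Assumption (A).** The region $A$ is closed and convex, and $0\notin A$. The attack is given $\tilde x$ and $\tau>0$ such that $A$ contains the $\|\cdot\|$-ball of radius $\tau\|\tilde x\|$ around $\tilde x$.

The point $\tilde x$ is the usual starting image of a targeted attack. Convexity holds, for example, for every class of a multi-class linear or nearest-centroid classifier.

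A *prior* is a distribution $\mu$ on $\mathbb R^d$ from which the algorithm draws independent samples. Its mean and covariance are unknown, and the covariance may be singular. For $L\ge2$ and a function $F$, define
$$Q_L(F)=\inf\{r:\mu(F\le r)\ge e^{-L}\}.$$
Then $\mu(F\le Q_L(F))\ge e^{-L}\ge\mu(F<Q_L(F))$. With $L=\log(100N)$, a point of value at most $Q_L(F)$ is therefore at least as good as the best of $N$ fresh samples with probability at least $0.99$. Our goal is to reach $Q_L$.

### 3.2 Searching the Span of the Priors

Set
$$(\Lambda,\omega)=\begin{cases}(1,\;2\sqrt L)&\text{for Gaussian priors},\\ (C\log^C(2d),\;3\Lambda L)&\text{for general log-concave priors},\end{cases}\qquad n=\lceil C_0\Lambda^4\omega^2\rceil, \tag{1}$$
where $C_0$ is a large constant. Draw $k_1,\dots,k_{3n}\sim\mu$ and define
$$\bar k=\frac1n\sum_{i=1}^nk_i,\qquad V_i=\frac{k_{n+i}-k_{2n+i}}{\sqrt2},\qquad z(\xi)=\bar k+V\xi, \tag{2}$$
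where $V$ has columns $V_1,\dots,V_n$. Every $z(\xi)$ is an affine combination of the samples.

**Proposition 3.1.** *Let $\mu$ be log-concave, and let $K$ be closed and convex with $\mu(K)\ge e^{-L}$. With probability at least $0.98$,*
$$\operatorname{vol}\{\xi\in B^n:z(\xi)\in K\}\ge e^{-M}\operatorname{vol}(B^n),$$
*where $M=Cn$ in the Gaussian case and $M=Cn\log n$ in general.*

The proof is in Appendix A. For large $L$, typically no sample lies in a set of mass $e^{-L}$. Nevertheless, enough combinations of the samples lie there for a cutting-plane method to find one in $O(M)$ cuts.

A *comparison* reveals whether $F(z)\le F(z')$ for two chosen points.

**Theorem 3.2.** *Let $F:\mathbb R^d\to\mathbb R$ be convex and let $\mu$ be log-concave. With probability at least $0.9$, Algorithm 1 returns $z$ with $F(z)\le Q_L(F)$. It uses*

- *$O(L)$ samples and $O(L^2\log L)$ comparisons in the Gaussian case;*
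- *$O(L^2\log^C(2d))$ samples and $O(L^4\log^C(2dL))$ comparisons in general.*

The proof is in Appendix B.

> **Algorithm 1: Span search with comparisons**
>
> **Input:** $L$, samples from $\mu$, and which case of (1) applies.
>
> 1. Form $z(\xi)$ by (2). Put $\tilde F(\xi)=F(z(\xi))$ and $\Omega=B^n$.
> 2. Repeat $\lceil3M\rceil$ times:
>    - Choose affine coordinates in which the uniform distribution on $\Omega$ has mean $0$ and identity covariance.
>    - Find and record a point $x$ with the *largest* value of $\tilde F$ among the $2n$ points $\pm e_i/100$.
>    - By binary searches along $n+1$ rays, estimate a gradient $\hat v$ of the gauge of $\{\tilde F\le\tilde F(x)\}$ near $x$.
>    - Replace $\Omega$ by $\Omega\cap\{w:\langle\hat v,w\rangle\le2\}$.
> 3. Return the image under $z$ of the best recorded point.

Choosing the worst point removes all conditioning parameters. Its sublevel set contains a ball of known radius around the centroid, so each binary search needs only $O(\log n)$ steps.

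For hard labels we use the same samples, with $L+1$ in place of $L$. We then minimize the distortion over $A\cap\operatorname{span}\{\tilde x,k_1,\dots,k_{3n}\}$ by the method of Lee et al. (2018).

**Theorem 3.3.** *Assume (A), let $\mu$ be a log-concave distribution of ray directions, and let $0<\varepsilon<1/2$. With probability at least $0.9$, the attack returns $z\in A$ with*
$$\|z\|\le Q_L(g)+\varepsilon\|\tilde x\| .$$
*It uses $O\big(L^2\log^C\frac L{\varepsilon\tau}\big)$ labels in the Gaussian case and $O\big(L^4\log^C\frac{dL}{\varepsilon\tau}\big)$ labels in general. The sample bounds are those of Theorem 3.2.*

Span search also competes with adaptive attacks. Let $P$ be an $s$-dimensional subspace containing $\tilde x$ and any fixed priors. Let $f$ be the full score function of the classifier, with any number of outputs. Let $U$ be a uniformly random orthogonal map that fixes $P$ pointwise. For an attack $\mathcal A$ that makes $q$ score queries, put
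$$p_{\mathcal A}(r)=\Pr\big[\mathcal A\text{, run on }f\circ U\text{, returns }z\text{ with }Uz\in A\text{ and }|z|\le r\big].$$
If $\mathcal A$ treats all directions orthogonal to $P$ alike, this is its success probability on $f$ itself. We even allow $\mathcal A$ to be designed with knowledge of $f$.

**Theorem 3.4.** *Assume (A) for the $\ell_2$ norm, and let $0<\varepsilon,\eta<1/2$. Searching the span of $P$ and $q+1$ standard Gaussian vectors takes*
$$O\Big((s+q)^2\log^C\frac{s+q}{\varepsilon\tau\eta}\Big)$$
*labels. For every $q$-query attack $\mathcal A$ and every $r$, it returns $z\in A$ with $|z|\le r+\varepsilon|\tilde x|$ with probability at least $p_{\mathcal A}(r)-\eta$.*

The bound involves neither $d$ nor the number of classes. Priors that are recomputed during the attack are covered only if they stay in $P$. Theorems 3.3 and 3.4 are proved in Appendix C.

## 4 Optimality of the Approach

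**Theorem 4.1.** *The following hold for all sufficiently large $L$ and $q$.*

1. *An algorithm with the guarantee of Theorem 3.2 for Gaussian priors needs $cL^2/\log L$ queries in the worst case, even if it knows $\mu$. The same holds for Theorem 3.3 with the $\ell_2$ norm, $\varepsilon=1/8$ and $\tau=L^{-2}$.*
2. *Fix $a\ge1$. An algorithm with either of these guarantees for log-concave priors, which sees $\mu$ only through at most $L^a$ samples, needs $c_aL^4/\log^6L$ queries.*
3. *A hard-label attack with the guarantee of Theorem 3.4 for $s=1$, $\varepsilon=1/8$, $\eta=0.1$ and $\tau=q^{-2}$ needs $cq^2/\log q$ queries.*

*The hard instances have dimension $O(L)$, $O(L^2)$ and $O(q)$, respectively. The hard classifiers are multi-class linear, and the attack may see the full top-1 label.*

The proof is in Appendix D.

Neither structural assumption of Theorem 3.2 can simply be dropped.

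- **Convexity.** Let $F$ be $0$ on one hidden cell of a partition into $\lfloor e^L\rfloor$ cells of equal mass, and $1$ elsewhere. Finding that cell takes $\Omega(e^L)$ comparisons.
- **Log-concavity.** A general prior may put mass $e^{-L}$ on the exact minimizer and be uninformative otherwise. An algorithm with far fewer than $e^L$ samples must then solve the full $d$-dimensional problem.

## 5 Conclusion

On convex regions, combining log-concave priors is far more efficient than selecting among them. Up to the logarithmic factors stated above, boosting a success probability of $e^{-L}$ from $\mathrm{poly}(L)$ samples costs $L^2$ queries for Gaussian priors and $L^4$ queries for general log-concave priors. These are query-complexity results. They do not cover the nonconvex regions of general deep networks, and we make no claim about the distribution of real surrogate gradients.

# Appendix

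## A Analysis of the Span of the Priors

Construction (2) commutes with affine maps, and a point mass is a trivial case. We may therefore restrict to the affine hull of the support and assume that $\mu$ is *isotropic*, with mean zero and identity covariance.

Write $G$ for a standard Gaussian vector and $\gamma$ for its law. Write $h_K$ for the support function of $K$. For a convex set $B$ with $0$ in its interior, let $\|y\|_B=\inf\{t>0:y\in tB\}$ be its gauge, which need not be symmetric.

We use three known facts about an isotropic log-concave vector $Y$ in dimension $\ell\le d$, with $\Lambda=C\log^C(2d)$.

- **(F1)** For every nonnegative, convex, positively homogeneous function $N$,
$$\Lambda^{-1}\mathbb EN(G)\le\mathbb EN(Y)\le\Lambda\,\mathbb EN(G)$$
(Eldan and Lehec, 2014; Bizeul and Klartag, 2025; combined with Klartag, 2023).
- **(F2)** For every 1-Lipschitz $h$, $\Pr[|h(Y)-\mathbb Eh(Y)|\ge t]\le3e^{-t/\Lambda}$. This is the concentration implied by the Poincaré inequality of Klartag (2023).
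- **(F3)** The density of $Y$ is at most $C^\ell$ (Klartag and Lehec, 2025). For $\ell=1$ it is at most $1$ (Lovász and Vempala, 2007).

In the Gaussian case we apply (F1) only to standard Gaussian vectors, for which it holds with $\Lambda=1$.

Let $X\sim\mu$. The 1-Lipschitz function $\operatorname{dist}(X,K)$ vanishes with probability at least $e^{-L}$. Jensen's inequality, together with Gaussian concentration or (F2), gives
$$\operatorname{dist}(0,K)\le\mathbb E\operatorname{dist}(X,K)\le\omega .$$
Put $B=K+2\omega B^d$. Then $B\supset\omega B^d$, and $h_K(a)\ge-\omega$ for every unit vector $a$. Moreover, $\|X\|_B\le1+\operatorname{dist}(X,K)/\omega$, so $\mathbb E\|X\|_B\le2$. Two applications of (F1) give
$$\mathbb E\|Y\|_B\le2\Lambda^2 \tag{3}$$
for each isotropic log-concave vector $Y$ used in the next lemma.

### A.1 The Section Is Nonempty

**Lemma A.1.** *With probability at least $0.99$, both $\|\bar k\|_B\le1/12$ and $B/3\subset K+VB^n$ hold.*

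*Proof.* Apply (3) to $\sqrt n\,\bar k$. The first claim then fails with probability at most $24\Lambda^2/\sqrt n$.

Let $T=\{a:|a|=1,\ h_K(a)\le\omega\}$. For $a\in T$ we have $\langle a,y\rangle\le3\omega\|y\|_B$ for all $y$. Let $\phi(t)=\min(|t|,1/4)$. Each $V_i$ is symmetric, isotropic and log-concave. By (F3), $\mathbb E\phi(\langle a,V_i\rangle)\ge1/8$ for every unit $a$.

If $T$ is nonempty, symmetrization with random signs $\epsilon_i$, the contraction inequality and (3) give
$$\mathbb E\sup_{a\in T}\Big|\frac1n\sum_i\phi(\langle a,V_i\rangle)-\mathbb E\phi(\langle a,V_1\rangle)\Big|\le4\,\mathbb E\sup_{a\in T}\Big|\Big\langle a,\frac1n\sum_i\epsilon_iV_i\Big\rangle\Big|\le\frac{48\omega\Lambda^2}{\sqrt n}.$$
For large $C_0$, with probability at least $0.99$ the first claim holds and the supremum on the left is at most $1/16$. On this event,
$$|V^\top a|\ge\frac1{\sqrt n}\sum_i|\langle a,V_i\rangle|\ge\frac{\sqrt n}{16}\ge2\omega\qquad\text{for all }a\in T. \tag{4}$$

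Suppose that some $y\in B/3$ lies outside the closed convex set $K+VB^n$. Separation gives a unit vector $a$ with
$$h_K(a)+|V^\top a|<\langle a,y\rangle\le\tfrac13\big(h_K(a)+2\omega\big).$$
Thus $|V^\top a|<\frac23(\omega-h_K(a))$. This forces both $a\in T$ and $|V^\top a|<4\omega/3$, which contradicts (4). ∎

### A.2 A Parallel Section Has Large Volume

**Lemma A.2.** *There is a deterministic point $y_0$ with $|y_0|\le\omega$ such that, with probability at least $0.99$,*
$$\operatorname{vol}\{\xi\in B^n:y_0+V\xi\in K\}\ge e^{-M_0}\operatorname{vol}(B^n).$$
*Here $M_0=Cn$ in the Gaussian case and $M_0=Cn\log n$ in general.*

*Proof in the Gaussian case.* We first find a large symmetric subset of $K$. The function
$$\varphi(y)=\gamma\{u:(y+u)/\sqrt2\in K,\ (y-u)/\sqrt2\in K\}$$
is log-concave by Prékopa's theorem. It satisfies $Z:=\int\varphi\,d\gamma=\gamma(K)^2\ge e^{-2L}$.

Let $\nu=\varphi\gamma/Z$ and let $y_1$ be its mean. Since $\varphi\le1$,
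$$\tfrac12|y_1|^2\le\mathrm{KL}(\nu\,\|\,\gamma)=\mathbb E_\nu\log\varphi-\log Z\le2L .$$
Jensen's inequality and $\mathrm{KL}\ge0$ give $\log\varphi(y_1)\ge\mathbb E_\nu\log\varphi\ge-2L$.

Put $y_0=y_1/\sqrt2$ and $D=(K-y_0)\cap(y_0-K)$. Then $|y_0|\le\omega$, the set $D$ is symmetric and convex, and $\gamma(\sqrt2D)=\varphi(y_1)\ge e^{-2L}$. We may assume that $D\ne\mathbb R^d$.

Let $\beta(u)=\Pr[u+G/2\in D]$, and fix $|\xi|\le1/2$. The vector $V\xi+G/2$ has law $\mathcal N(0,\sigma^2I)$ with $\sigma^2\le1/2$. Hence $\mathbb E\beta(V\xi)\ge e^{-2L}$, and
$$\Pr[\beta(V\xi)\ge e^{-2L}/2]\ge e^{-2L}/2 .$$

Let $\Phi$ be the standard normal distribution function. The function $\Phi^{-1}\circ\beta$ is 2-Lipschitz (see Salman et al., 2019). Therefore $\Phi^{-1}(\beta(V\xi))$ is a 1-Lipschitz function of a standard Gaussian vector. By the last display and Gaussian concentration, its mean is at least $-C\sqrt L$. A second use of concentration gives $\beta(V\xi)\ge e^{-CL}$ with probability at least $0.995$.

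By Markov's inequality, with probability at least $0.99$ over $V$, this bound holds on at least half of the volume of $B^n/2$. For such $V$, the function
$$\Psi(y)=\operatorname{vol}\{\xi\in B^n/2:V\xi+y\in D\}$$
satisfies $\mathbb E\Psi(G/2)\ge2^{-n-1}e^{-CL}\operatorname{vol}(B^n)$. Since $\Psi$ is even and log-concave, it is largest at $0$. The claim follows from $y_0+D\subset K$ and $L\le n$. ∎

*Proof in the general case.* Let $\nu$ be $\mu$ conditioned on $K$, with mean $y_0$ and covariance $\Sigma$. By (F2), $\nu(\langle a,\cdot\rangle\ge t)\le3e^{L-t/\Lambda}$ for unit $a$. Integrating gives $|y_0|\le\Lambda(L+\log3+1)\le\omega$.

*Few directions are thin.* Let $\sigma_1^2\le\sigma_2^2\le\cdots$ be the eigenvalues of $\Sigma$, with orthonormal eigenvectors $e_j$. For any $\ell\ge1$, the event
$$\sum_{j\le\ell}\langle e_j,X-y_0\rangle^2/\sigma_j^2\le2\ell$$
has $\nu$-probability at least $1/2$. It defines an $\ell$-dimensional ellipsoid of volume at most $C^\ell\prod_{j\le\ell}\sigma_j$. Applying (F3) to the corresponding marginal of $\mu$ gives
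$$e^{-L}/2\le C_1^\ell\prod_{j\le\ell}\sigma_j$$
for a constant $C_1\ge1$. Now let $\ell$ be the number of $\sigma_j$ below $\kappa=1/(eC_1)$. Then $\ell\le L+1$ and $\prod_{j\le\ell}\sigma_j\ge e^{-CL}$. Let $\Pi$ be the projection onto the remaining eigenvectors.

*The gauge is controlled.* Let $N=\|\cdot\|_{K-y_0}$. Since $N(X-y_0)\le1$ under $\nu$, applying (F1) to the isotropic image of $\nu$ gives $\mathbb EN(\Sigma^{1/2}G)\le\Lambda$. By Jensen's inequality, the same bound holds for any centered Gaussian vector with covariance at most $\Sigma$. Apply this to $\kappa\Pi G$ and to $\sigma_j\langle e_j,G\rangle e_j$. With one more use of (F1), we obtain
$$\mathbb EN(\pm\Pi V_i)\le\Lambda^2/\kappa,\qquad N(\pm\sigma_je_j)\le3\Lambda .$$
By Markov's inequality, with probability at least $0.99$,
$$\sum_i\Big(N(\Pi V_i)+N(-\Pi V_i)+\sum_{j\le\ell}|\langle e_j,V_i\rangle|\Big)\le H:=Cn^2 .$$

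*The volume.* On the cube $[-\delta,\delta]^n$ we have $|\langle e_j,V\xi\rangle|\le\delta H$ for $j\le\ell$. Impose the constraints $|\langle e_j,V\xi\rangle|\le\sigma_j\delta H$ one at a time. Each retains at least a $\sigma_j$ fraction of the volume, because marginals of a symmetric convex body are even and unimodal.

On the resulting set, $N(V\xi)\le\delta H(1+3\Lambda\ell)\le1$ if $\delta=cn^{-4}$. Thus $y_0+V\xi\in K$ there. The set lies in $B^n$ and has volume at least $e^{-CL}\delta^n\operatorname{vol}(B^n)$. ∎

### A.3 Proof of Proposition 3.1

Assume the events of both lemmas, and put $y'=(8\bar k-y_0)/7$. Since $\|-y_0\|_B\le1$, we have $\|y'\|_B\le5/21<1/3$. Lemma A.1 gives $\xi'\in B^n$ with $y'+V\xi'\in K$.

Whenever $\xi\in B^n$ and $y_0+V\xi\in K$, convexity gives
$$z\big(\tfrac18\xi+\tfrac78\xi'\big)=\tfrac18(y_0+V\xi)+\tfrac78(y'+V\xi')\in K .$$
The map $\xi\mapsto\frac18\xi+\frac78\xi'$ sends $B^n$ into itself and multiplies volume by $8^{-n}$. We may therefore take $M=M_0+n\log8$. ∎

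## B Analysis of Algorithm 1

**Lemma B.1.** *Let $n\ge2$ and $M\ge1$, and let $\tilde F:\mathbb R^n\to\mathbb R$ be convex. Suppose that $T=\{\xi\in B^n:\tilde F(\xi)\le r\}$ has volume at least $e^{-M}\operatorname{vol}(B^n)$. Without knowing $r$, Steps 2 and 3 find a point of value at most $r$ with probability at least $0.99$. They use $O(Mn\log(Mn))$ comparisons.*

*Proof.* Let $J=\lceil3M\rceil$. Consider an iteration in which $T\subset\Omega$ and the recorded point satisfies $\tilde F(x)>r$. We show that, except with probability $0.01/J$, the cut keeps $T$ and leaves at most $0.7$ of the volume of $\Omega$.

We use two standard properties of an isotropic convex body (Lovász and Vempala, 2007). First, $\Omega\subset(n+1)B^n$. Second, for unit $a$ and $t\ge0$, the halfspace $\{\langle a,w\rangle\le t\}$ contains at most a $1-1/e+t$ fraction of $\Omega$.

Let $S=\{\tilde F\le\tilde F(x)\}$ and $N=\|\cdot\|_S$. The set $S$ contains $T$. It also contains all the points $\pm e_i/100$, and hence the ball of radius $\rho=1/(100\sqrt n)$. Thus $N$ is $1/\rho$-Lipschitz.

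We claim that $N(x)=1$. Otherwise $x$ is an interior point of $S$, and hence a local maximum of the convex function $\tilde F$. Then $\tilde F$ is constant near $x$, so $x$ is a global minimizer. This contradicts $\tilde F(x)>r$.

Choose $y$ uniformly in $x+[-\sigma,\sigma]^n$, where $\sigma=\rho/(4\sqrt n)$, and let $0<\delta\le\rho/4$. At $y$ and at each $y+\delta e_i$, the value of $N$ lies in $[1/2,3/2]$. We can compute these values by binary search, because
$$N(w)\le t\iff\tilde F(w/t)\le\tilde F(x).$$

Almost surely $v=\nabla N(y)$ exists. By convexity,
$$0\le\frac{N(y+\delta e_i)-N(y)}\delta-v_i\le\partial_iN(y+\delta e_i)-\partial_iN(y).$$
Integrating over $y_i$ shows that the right side has mean at most $\delta/(\sigma\rho)$.

Take $\delta=\sigma\rho/(200Jn(n+1))$. By Markov's inequality, the exact difference quotients have total error at most $1/(2(n+1))$, except with probability $0.01/J$. Compute each value of $N$ to accuracy $\delta/(4n(n+1))$, which takes $O(\log(Mn))$ comparisons. The resulting vector $\hat v$ of difference quotients satisfies $|\hat v-v|\le1/(n+1)$.

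Homogeneity gives $\langle v,y\rangle=N(y)\ge1/2$, and $\langle v,w\rangle\le N(w)\le1$ for $w\in S$. Since $|y|\le1/80$, we get $|v|\ge40$ and $|\hat v|\ge39$. Every $w\in T$ has $|w|\le n+1$, so $\langle\hat v,w\rangle\le2$. The cut therefore keeps $T$, and it leaves at most $1-1/e+2/39<0.7$ of the volume.

Since $0.7^J<e^{-M}$, this cannot happen in all $J$ iterations. With probability at least $0.99$, some recorded point therefore has value at most $r$. Every iteration is well defined in any case, because the binary searches have fixed length and each cut keeps a neighborhood of the centroid. Each iteration uses $O(n\log(Mn))$ comparisons. ∎

**Proof of Theorem 3.2.** Apply Proposition 3.1 to $K=\{F\le Q_L(F)\}$, and then apply Lemma B.1. In the Gaussian case, $n$ and $M$ are $O(L)$. In general, $n=O(\Lambda^6L^2)$ and $M=O(n\log n)$. ∎

## C Analysis of the Hard-label Attacks

We use Theorem 1 of Lee et al. (2018). Suppose that a convex set $K\subset\mathbb R^m$ is given by a membership oracle and lies between Euclidean balls of radii $r_0$ and $R_0$ around a known point. For a convex function $h$ and $\varepsilon'>0$, their algorithm makes $O(m^2\log^C(mR_0/(\varepsilon'r_0)))$ oracle calls. With constant probability, it returns $z$ within distance $\varepsilon'$ of $K$ such that
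$$h(z)\le\min_Kh+\varepsilon'\big(\max_Kh-\min_Kh\big).$$

**Lemma C.1.** *Assume (A), and let $S$ be a known $m$-dimensional subspace containing $\tilde x$. Using $O\big(m^2\log^C\frac m{\varepsilon\tau\eta}\big)$ labels, one finds with probability at least $1-\eta$ a point $z\in A$ with*
$$\|z\|\le\min_{w\in A\cap S}\|w\|+\varepsilon\|\tilde x\| .$$

*Proof.* Scale so that $\|\tilde x\|=1$, and note that $\tau<1$. By John's theorem, $S$ has a Euclidean norm with $|z|_S\le\|z\|\le\sqrt m\,|z|_S$. The body $K=A\cap S\cap\{\|z\|\le2\}$ lies between Euclidean balls of radii $\tau/\sqrt m$ and $3$ around $\tilde x$.

Apply the cited theorem with $h=\|\cdot\|$ and $\varepsilon'=\varepsilon\tau/(4\sqrt m)$. On success, its output is $z=z_K+e$ with $z_K\in K$ and $|e|_S\le\varepsilon'$. For $t=\varepsilon/2$,
$$(1-t)z+t\tilde x=(1-t)z_K+t\Big(\tilde x+\frac{1-t}te\Big)\in A .$$
This point has norm at most $\min_K\|\cdot\|+2\varepsilon'+t\le\min_K\|\cdot\|+\varepsilon$. Repeat $O(\log(1/\eta))$ times, check each candidate with one label, and keep the best adversarial one. ∎

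**Proof of Theorem 3.3.** We may assume that $r=Q_L(g)$ is finite. The set $A_r=A\cap\{\|z\|\le r\}$ is compact and convex, and it omits $0$. The set $\{g\le r\}$ consists of the positive multiples of its points.

Choose $u$ with $\langle u,\cdot\rangle>0$ on $A_r$. For small $\delta>0$, the set
$$K=\{\theta:g(\theta)\le r,\ \langle u,\theta\rangle\ge\delta\}$$
is closed and convex and has mass at least $e^{-L-1}$. By Proposition 3.1, the span of the samples meets $K$ with probability at least $0.98$. It then also meets $A_r$. Apply Lemma C.1 with $m\le3n+1$ and $\eta=0.01$. ∎

**Proof of Theorem 3.4.** We use a standard rotation argument for adaptive queries (compare Braverman et al., 2020). If $q+1\ge d-s$, the search space is $\mathbb R^d$ and Lemma C.1 applies directly.

Otherwise, fix the randomness of $\mathcal A$. Let $z_1,\dots,z_q$ be its queries and $z_{q+1}$ its output. Gram–Schmidt orthonormalization gives orthonormal vectors $e_1,\dots,e_{q+1}\in P^\perp$ with
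$$z_t\in P+\operatorname{span}\{e_1,\dots,e_t\}.$$
When $z_t$ supplies no new direction, choose $e_t$ by a fixed rule. Put $v_t=Ue_t$.

We claim that $v_1,\dots,v_t$ determine $e_1,\dots,e_{t+1}$. We also claim that, conditionally on them, $U$ is a uniformly random isometry from $(P+\operatorname{span}\{e_i\}_{i\le t})^\perp$ onto $(P+\operatorname{span}\{v_i\}_{i\le t})^\perp$.

Both claims follow by induction. The vectors $v_1,\dots,v_t$ determine $Uz_1,\dots,Uz_t$, hence the first $t$ answers, and hence $e_{t+1}$. A uniformly random isometry sends this fixed unit vector to a uniformly random unit vector. Conditionally on that image, it remains uniform on the orthogonal complement.

Therefore $S'=P+\operatorname{span}\{v_1,\dots,v_{q+1}\}$ has the same law as our search space $S$. Since $Uz_{q+1}\in S'$,
$$p_{\mathcal A}(r)\le\Pr\Big[\min_{w\in A\cap S}|w|\le r\Big].$$
Lemma C.1 completes the proof. ∎

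## D Proof of the Lower Bounds

Let $m=9k$, let $w_1,\dots,w_k$ be independent $\mathcal N(0,I_m)$ vectors, and put $h(z)=\max_j\langle w_j,z\rangle$. A *probe* $(z,z',b)$ returns the smallest maximizing index at $z$ and the sign of $h(z)-h(z')-b$.

**Lemma D.1.** *Let $k\ge2$. If an algorithm makes $Q\ge1$ probes and returns $v$, then for every $R>0$,*
$$\Pr\big[\,|v|\le R,\ h(v)\le-\tfrac12\,\big]\le\frac1{10}+\frac{CR^2\big(k+Q\log(kQ)\big)}{k^2}.$$

*Proof.* Fix the randomness of the algorithm. We replace the oracle by one for which every transcript confines $(w_1,\dots,w_k)$ to a product of convex sets.

Given the transcript so far and a probe, consider the two families $Y_j=\langle w_j,z\rangle$ and $Y_j'=\langle w_j,z'\rangle+b$. Each family is either constant or consists of atomless variables. Let $N=40k^2Q$. Divide the line into at most $N+2$ intervals, with $0$ and $b$ among the endpoints. Choose them so that the conditional expected number of nonconstant variables in each interval is at most $2k/N$.

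For each nonconstant family, reveal the highest occupied interval and the smallest index in it. If both families reveal the same index $j$, also reveal the sign of $Y_j-Y'_j$. Each outcome imposes a separate convex condition on each $w_j$. There are at most $3k^2(N+2)^2$ outcomes.

Almost surely, the outcome determines the answer to the probe unless two nonconstant variables with different indices share an interval. That event has probability at most $(2k)(2k/N)$. Feed the algorithm the answer inferred from the outcome. The modified run then agrees with the true run except with probability $4k^2Q/N=1/10$.

Let $\bar w_j$ be the conditional mean of $w_j$ given the final modified transcript. Conditioning a standard Gaussian vector on an event of probability $p$ gives a mean of squared norm at most $2\log(1/p)$. Averaging over transcripts yields
$$\sum_j\mathbb E|\bar w_j|^2\le CQ\log(kQ).$$
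The $w_j$ are conditionally independent, so $\mathbb E\langle\bar w_i,\bar w_j\rangle=\mathbb E\langle w_i,w_j\rangle=0$ for $i\ne j$. Hence
$$\mathbb E\Big|\sum_j\bar w_j\Big|^2\le CQ\log(kQ).$$

By the Brascamp–Lieb inequality, a standard Gaussian vector conditioned on a convex set has covariance at most $I$. After replacing $v$ by $0$ whenever $|v|>R$, we obtain
$$\mathbb E\Big\langle\sum_jw_j,v\Big\rangle^2\le R^2\big(CQ\log(kQ)+k\big).$$
If $h(v)\le-1/2$, this inner product is at most $-k/2$. Markov's inequality finishes the proof. ∎

Call the matrix with rows $w_j$ *good* if its singular values lie in $[\sqrt k,5\sqrt k]$. This has probability at least $1-2e^{-k/2}$. For a good matrix, $|w_j|\le2\sqrt m$ for all $j$. There is also a point $z_*$ with $|z_*|\le1$ and $\langle w_j,z_*\rangle=-1$ for all $j$.

**The instances.** For $R_0\ge1$, let $E=\{z:h(z)\le-1,\ |z|\le R_0\}$.

For comparisons, take
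$$F(z)=\max\{h(z)+1,\ |z|-R_0\}.$$
Then $\{F\le0\}=E$, and five probes determine a comparison.

For labels, take inputs $(t,z)\in\mathbb R^{1+m}$ and logits
$$f_0=0,\qquad f_j=1-\frac t{4R_0}+\langle w_j,z\rangle\quad(1\le j\le k).$$
Class $0$ is the target, and ties go to the smallest index. One probe determines a label. For a good matrix, Assumption (A) holds with $\tilde x=(8R_0,0)$ and any $\tau\le1/(8R_0(1+2\sqrt m))$. This includes the values of $\tau$ in Theorem 4.1 for the parameters chosen below.

We place the priors in the hyperplane $t=0$, where the points of $E$ are adversarial. Conversely, an adversarial point of norm at most $R_0+|\tilde x|/8=2R_0$ has $h(z)\le-1/2$.

Suppose that $\mu(E)\ge e^{-L}$ for every good matrix. Then either guarantee produces the event of Lemma D.1 with $R=2R_0$, with probability at least $0.9-2e^{-k/2}$.

**Proof of Theorem 4.1(1).** Take $\mu=\mathcal N(0,I_m/m)$ and $R_0=3$. Let
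$$D=\{u:|u_i|\le1/\sqrt m\ \text{ for all }i,\quad|\langle w_j,u\rangle|\le1\ \text{ for all }j\}.$$
Šidák's inequality gives $\mu(D)\ge c^{m+k}$. Since $D$ is symmetric,
$$\mu(2z_*+D)\ge e^{-2m|z_*|^2}\mu(D)\ge e^{-Ck}.$$
Also $2z_*+D\subset E$. Choose $k=\lfloor cL\rfloor$, so that $\mu(E)\ge e^{-L}$. The prior does not depend on the $w_j$, so Lemma D.1 applies and gives $Q\ge cL^2/\log L$. ∎

**Proof of Theorem 4.1(2).** We hide an exponential tail in the direction $u=z_*/|z_*|$. Let $b=\sqrt{2\log(20L^a)}$ and
$$\psi(t)=\begin{cases}t^2/2,&|t|\le b,\\ b|t|-b^2/2,&|t|>b.\end{cases}$$
Let $\mu$ be the law of $(Tu+G_\perp)/\sqrt m$. Here $T$ has density proportional to $e^{-\psi}$, and $G_\perp$ is an independent standard Gaussian vector in $u^\perp$.

This prior is log-concave. Its total variation distance from $\mathcal N(0,I_m/m)$ is at most $e^{-b^2/2}$. We may therefore replace all $L^a$ samples by Gaussian samples independent of the $w_j$, changing the success probability by at most $1/20$.

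Put $t_0=1+2\sqrt{2\log(4k)}$ and $R_0=t_0+3$. With probability at least $1/2$, both of the following hold:
$$|G_\perp|\le2\sqrt m,\qquad\max_j\langle w_j,G_\perp\rangle/\sqrt m\le t_0-1 .$$
Independently, $T\in[t_0\sqrt m,\,t_0\sqrt m+1]$ with probability at least $ce^{-b(t_0\sqrt m+1)}$.

Since $\langle w_j,u\rangle\le-1$, these events together put the sample in $E$. Hence $\mu(E)\ge e^{-L}$ for $k=\lfloor c_aL^2/\log^2L\rfloor$ with $c_a$ small. Lemma D.1 now gives
$$Q\ge\frac{ck^2}{R_0^2\log k}\ge\frac{c'_aL^4}{\log^6L}.\qquad∎$$

**Proof of Theorem 4.1(3).** Take $k=\lfloor(q-2)/9\rfloor$, $R_0=3$ and $P=\operatorname{span}\{\tilde x\}$. A score-based attack reads all the affine logits with $m+2\le q$ queries, under any rotation. For every good matrix it then reaches distortion at most $1$.

A hard-label attack with the guarantee of Theorem 3.4 must therefore reach distortion at most $1+|\tilde x|/8=4\le2R_0$ with probability at least $0.9$. Lemma D.1 gives $Q\ge cq^2/\log q$. ∎
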